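# Tight Sample Complexity of Nuclear Norm Matrix Completion under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm regularization is a standard method for completing a low-rank matrix, and it is known to deteriorate when the entries are sampled non-uniformly. For a bounded $n\times n$ matrix of rank $r$, the best distribution-free guarantee requires on the order of $r^{1/2}n^{3/2}$ entries. We determine the number of entries that the method needs to reach a fixed accuracy, up to constants and with no logarithmic factors. For exact observations, nuclear norm minimization needs $\Theta(r^{2/3}n^{4/3})$ entries. A positive penalty does polynomially better, although there is no noise: the best penalty needs $\Theta(r^{4/5}n^{6/5})$ entries, and no data-driven tuning improves on this. The exponent $3/2$ is correct when the noise is as large as the signal. The upper bounds rest on a fourth-moment inequality that the factors of every solution satisfy, whatever the pattern of observations.

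## 1 Introduction

In collaborative filtering, a few users rate many items while most rate only a few. The observed entries of the rating matrix are therefore far from a uniform sample. A common way to fill in the other entries (Srebro et al., 2004; Candès and Recht, 2009; Mazumder et al., 2010) is to solve

$$\min_X\ \Phi(X):=\|X\|_*+\frac1{2\lambda}\|P_\Omega(Y-X)\|_F^2. \tag{1}$$

Here $Y\in\mathbb R^{n\times n}$ is an exact or noisy copy of a target $M$, the set $\Omega$ contains the observed positions, and $P_\Omega$ sets all other entries to zero. For $\lambda=0$ the second term stands for the constraint $P_\Omega X=P_\Omega Y$.

We ask how many entries (1) needs when $M$ has rank $r$ and bounded entries, the sampling distribution is arbitrary, and the error is measured under that same distribution. About $rn$ entries suffice for estimators that constrain the rank or the max-norm (Srebro and Shraibman, 2005). For the nuclear norm, Salakhutdinov and Srebro (2010) gave a noisy low-rank example that requires $\Omega(n^{4/3})$ entries, and Shamir and Shalev-Shwartz (2014) proved that $O(r^{1/2}n^{3/2})$ suffice. Foygel et al. (2011) record this gap.

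Hazan et al. (2012) showed that $n^{3/2}$ is the right order for learning the *whole nuclear norm ball*. Their hard targets have high rank, so this does not determine how (1) behaves on low-rank targets. Three obstacles stand in the way.

- **(I1)** An analysis that uses only the value of $\|X\|_*$ cannot go below $n^{3/2}$. It must use the fact that $X$ is a minimizer.
- **(I2)** The usual tools for studying the minimizer require nearly uniform sampling. Here the solution need not be unique, of low rank, or entrywise bounded by a constant.
- **(I3)** A lower bound must show that the minimizer itself fails. With exact observations, there is no noise for it to overfit.

### 1.1 Contribution

We determine the sample complexity of (1) for every sufficiently small fixed accuracy in mean absolute error, and for all $4\le r\le n/C$, where $C$ is an absolute constant.

| Observations | Penalty | Previous upper bound | This paper |
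|---|---|---|---|
| exact | $\lambda=0$ | $O(r^{1/2}n^{3/2})$ | $\Theta(r^{2/3}n^{4/3})$ |
| exact | best $\lambda$ | $O(r^{1/2}n^{3/2})$ | $\Theta(r^{4/5}n^{6/5})$ |
| noise of order one | best $\lambda$ | $O(r^{1/2}n^{3/2})$ | $\Theta(r^{1/2}n^{3/2})$ |

The first two rows are the main results. They follow from matching bounds for each value of $\lambda$, and they tolerate arbitrary perturbations of polynomially small size. The third row is a short combination of known ideas, included to complete the picture.

### 1.2 Related Work

Under uniform sampling and incoherence, nuclear norm minimization recovers the target exactly (Candès and Recht, 2009). The optimal sample size was obtained recently by Hariri (2026) and Yan et al. (2026). Klopp (2014) allows non-uniform sampling, under upper bounds on the marginals and lower bounds on the entry probabilities. These results do not cover arbitrary distributions.

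Another line of work changes the estimator by weighting rows and columns (Salakhutdinov and Srebro, 2010; Foygel et al., 2011; Negahban and Wainwright, 2012). We keep the unweighted program, but borrow the smoothed weights of Foygel et al. for one step of the proof. The $n^{4/3}$ example of Salakhutdinov and Srebro overfits noise. It neither implies our noiseless $n^{4/3}$ lower bound nor conflicts with our $n^{6/5}$ upper bound.

We use the factored form of the nuclear norm (Fazel et al., 2001; Srebro et al., 2004). With one factor fixed, it splits the problem into one ridge regression per row. Feng et al. (2013) and Shen et al. (2015) use this splitting to bound individual coefficient vectors, and our Proposition 1 is a joint bound of that kind. Deleting a set of rows to gain independence is a variant of leave-one-out analysis, as in Chen et al. (2020). Splitting a vector into blocks by magnitude is a familiar device from compressed sensing (Candès et al., 2006).

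### 1.3 Overview

Section 2 defines the model and the optimality conditions. Section 3 states the results and outlines the arguments, and Section 4 concludes. Appendix A constructs the hard instances. Appendix B contains the complete proofs.

### 1.4 Notation

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms. The vectors $a_i,b_i,z_i$ are the $i$th rows of $A,B,Z$. For a set $I$ of rows, $X_I$ is $X$ with all other rows set to zero. For a projector $\Pi$ we put $\Pi^\perp=\mathrm{Id}-\Pi$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. Throughout, $\tau=\sqrt r\,n$.

## 2 Problem Formulation

An *instance* consists of a target $M$ and probabilities $p_{ij}\in[0,1]$. Each position $(i,j)$ belongs to $\Omega$ independently with probability $p_{ij}$, and $\delta_{ij}$ is the indicator of this event. The sample size and the error are

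$$m=\sum_{i,j}p_{ij},\qquad \mathrm{err}(X)=\frac1m\sum_{i,j}p_{ij}\,|X_{ij}-M_{ij}|.$$

A *rule* looks at $(\Omega,P_\Omega Y)$, chooses $\lambda$, and returns a solution of (1). It may be randomized and may know $n,r,m$, but it does not know $p$. Cross-validation is an example.

We say that the sample complexity is $\Theta(N)$ if two statements hold. First, for each $\varepsilon>0$, every instance with $m\ge C_\varepsilon N$ has expected error at most $\varepsilon$. Second, some instance with $m\ge cN$ has expected error at least $c$.

### 2.1 Factors and Certificates

The nuclear norm satisfies

$$\|X\|_*=\min_{X=AB^\top}\tfrac12\left(\|A\|_F^2+\|B\|_F^2\right). \tag{2}$$

If $X=U\Sigma V^\top$ is a compact singular value decomposition, the minimum is attained at the *balanced factors* $A=U\Sigma^{1/2}$ and $B=V\Sigma^{1/2}$.

By first-order optimality, for every $\lambda\ge0$ the matrix $X$ solves (1) if and only if it has a *certificate* $Z$:

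$$Z=P_\Omega Z,\qquad \|Z\|\le1,\qquad \langle Z,X\rangle=\|X\|_*,\qquad P_\Omega(Y-X)=\lambda Z. \tag{3}$$

The two middle conditions force $ZV=U$ and $Z^\top U=V$. Hence the balanced factors satisfy

$$ZB=A,\qquad Z^\top A=B. \tag{4}$$

For $\lambda>0$, the $i$th row of $ZB=A$ is the normal equation for the ridge regression of the observed part of row $i$ on $B$.

## 3 Theoretical Analysis

We use the following assumptions.

- **(A1)** $\operatorname{rank}M\le r$ and $|M_{ij}|\le1$, where $1\le r\le n$ need not be an integer.
- **(A2)** $m\ge rn$, and $Y$ is a fixed matrix with $|Y_{ij}-M_{ij}|\le\sqrt{rn/m}$.

Assumption (A2) includes exact observations. We begin with two deterministic facts. The first addresses (I1).

**Proposition 1.** *Assume (A1), and let $\rho\ge\sqrt{rn}+\|P_\Omega(Y-M)\|_F$. For every $\Omega$ and $\lambda\ge0$, the balanced factors and any certificate of any solution of (1) satisfy*

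$$\sum_i\|a_i\|_2^4\le\rho^2,\qquad \sum_j\|b_j\|_2^4\le\rho^2,\qquad \|A\|_F^2+\lambda\|Z\|_F^2\le\rho\sqrt n.$$

Membership in the nuclear norm ball of radius $\tau$ would only give $\sum_i\|a_i\|_2^4\le rn^2$. Optimality saves a factor of $n$.

The second fact replaces the curvature that is missing in (I2). Adding a few rows moves the column factor only slightly out of a subspace determined by the other rows.

**Proposition 2.** *Let $I$ be a set of rows. Let $\Phi^0$ and $Z^0$ be the optimal value and a certificate of (1) after the observations in these rows are deleted. Let $\Pi$ project onto the right singular vectors of $Z^0$ whose singular values exceed $1/2$. If $\Phi(X)\le\Phi^0+\Delta$, then the balanced factors of $X$ satisfy*

$$\|A_I\|_F^2+\tfrac34\|\Pi^\perp B\|_F^2\le2\Delta,\qquad \|(P_\Omega(Y-X))_I\|_F^2\le2\lambda\Delta.$$

To state the main results, define

$$N_\lambda=r^{2/3}n^{4/3}\min\left\{1,\ (\sqrt r/\lambda)^{2/3}\right\}.$$

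**Theorem 1.** *Assume (A1) and (A2). For every $p$ and every $\lambda\ge0$,*

$$\mathbb E\sup_{X\text{ solves (1)}}\mathrm{err}(X)\ \lesssim\ \left(\frac{\lambda\tau}{m}\right)^{1/2}+\left(\frac{N_\lambda}{m}\right)^{3/4}.$$

*Proof sketch.* The fourth-moment bound reduces the problem to bilinear forms on $\ell_4$ balls, whose variance on any $m$ positions is at most $\sqrt m$. This settles the case $\lambda=0$. For $\lambda>0$, only $O(rn/\lambda^2)$ rows have $\|a_i\|_2^2>\lambda$. Deleting them leaves a certificate with $O(\tau/\lambda)$ large singular values. By Proposition 2, these rows essentially use a subspace of that dimension, which does not depend on their own observations. See Appendix B.4.

**Corollary 1.** *Under (A1) and (A2), the expected error is*

$$O\big((r^{2/3}n^{4/3}/m)^{3/4}\big)\ \text{ for }\lambda=0,\qquad O\big((r^{4/5}n^{6/5}/m)^{5/8}\big)\ \text{ for }\lambda=\sqrt{rn}\,m^{-1/4}.$$

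For comparison, uniform convergence over the nuclear norm ball gives error $O(\tau\sqrt n/m)$ for exact observations and $\lambda=0$. Our bound is smaller by the factor $(n^2/m)^{1/4}$.

Two extensions are immediate. First, if $|Y_{ij}-M_{ij}|\le\sigma\le1$, we may replace $r$ by $\max\{r,\sigma^2m/n\}$. This adds $O(\sigma(n^2/m)^{1/4})$ and $O(\sigma(n^2/m)^{1/8})$ to the two bounds.

Second, the proof uses only $\sum p_{ij}\le m\le n^2$ and (A2). It therefore covers a Poisson($m$) number of independent draws from any distribution $\mu$, for which $p_{ij}=1-e^{-m\mu_{ij}}$. With probability at least $1-1/n$, every position with $m\mu_{ij}>3\log n$ is observed. All other positions satisfy $m\mu_{ij}\le(1+3\log n)p_{ij}$. On this event, the $\mu$-weighted error over the missing entries is at most $(1+3\log n)\,\mathrm{err}(X)$.

The next theorem addresses (I3). Let $\Lambda=r^{3/10}n^{1/5}$, so that $\Lambda\tau=N_\Lambda=r^{4/5}n^{6/5}$.

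**Theorem 2.** *Let $4\le r\le n/C$. For every rule, there is an instance satisfying (A1), with $Y=M$, on which the expected error is at least $c$. Its sample size can be chosen as follows.*

1. *If the rule always picks $\lambda\le\lambda_0$, where $0\le\lambda_0\le\Lambda$, then $m\asymp N_{\lambda_0}$.*
2. *If the rule always picks $\lambda\ge\lambda_0$, where $\Lambda\le\lambda_0\le n/\sqrt r$, then $m\asymp\lambda_0\tau$.*
3. *For an arbitrary rule, $m\asymp r^{4/5}n^{6/5}$.*

*Proof sketch.* Many sparsely observed rows split the columns into groups. They fix the geometry of the column factors inside each group, but each group can be rotated at no cost. A few densely observed rows are then fitted more cheaply by rotating the groups than by learning their true structure. The rigid geometry inside a group carries this fit to positions where the target is zero. A penalty large enough to remove the groups also removes their signal. See Appendix B.5.

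**Corollary 2.** *Let $4\le r\le n/C$ and $Y=M$. For each $\lambda\in[0,n/\sqrt r]$, the sample complexity of (1) is $\Theta(\lambda\tau+N_\lambda)$. The best sample complexity over all rules is $\Theta(r^{4/5}n^{6/5})$.*

Finally, we treat noise of the same order as the signal.

**Theorem 3.** *Assume (A1). Let $Y-M$ be independent of $\Omega$, with independent, centered entries bounded by one. If $m\ge r^{1/2}n^{3/2}$ and $\lambda=20\sqrt n$, the expected error is $O((r^{1/2}n^{3/2}/m)^{1/2})$. Conversely, for $4\le r\le n/C$ there is such an instance with $m\asymp r^{1/2}n^{3/2}$ on which every solution, for every $\lambda$, has error at least $c$.*

## 4 Conclusion

On bounded low-rank targets, the distribution-free sample complexity of the nuclear norm has exponent $4/3$ for interpolation, $6/5$ for the best penalty, and $3/2$ under large noise. The penalty helps on exact data because it limits the directions in which densely observed rows can overfit cheaply.

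The bounds are tight in $n$, $r$ and $\lambda$ at fixed accuracy. We do not claim that the dependence on the accuracy is optimal. The lower bounds concern independent sampling of positions and the output of (1) without post-processing. The exact behavior at intermediate noise levels and for very rectangular matrices remains open.

## A Details of the Hard Instances

Let $s$ be the largest power of two with $s\le r/4$, and let $F$ be an $s\times s$ Hadamard matrix. Each construction below has at most $n/2$ rows and columns. Unused rows and columns have target zero and probability zero.

### A.1 An Instance for Large Penalties

Let $\sqrt s\le\lambda_0\le n/\sqrt r$ and $\ell_0=\lfloor\lambda_0/\sqrt s\rfloor$. The target is the Kronecker product of an all-ones matrix with $F$, and has rank $s$. Observe $\lfloor n/(2\ell_0s)\rfloor$ disjoint diagonal blocks of side $\ell_0s$ with probability one, and nothing else. Then $m\asymp\lambda_0\tau$ and $\|P_\Omega M\|=\ell_0\sqrt s\le\lambda_0$.

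For $\lambda\ge\lambda_0$, the matrix $X=0$ has the certificate $P_\Omega M/\lambda$. By strict convexity of the data term, all solutions vanish on $\Omega$. Thus every solution has error one.

### A.2 An Instance for Small Penalties

**Parameters.** Let $0\le\lambda_0\le\Lambda$. Let $u\ge2$ be the smallest power of two with $4u^2\sqrt s\ge\lambda_0$. For an integer constant $K\ge4$, fixed in Appendix B.5, put

$$h=\left\lfloor\left(\frac{n}{18Ksu^7}\right)^{1/3}\right\rfloor,\quad \ell=4u^2,\quad k=u\ell h,\quad G=Ku^4h^3,\quad L=kGs^2.$$

We have $u^2\asymp\max\{1,\lambda_0/\sqrt r\}\lesssim(n/r)^{1/5}$. For large $n/r$ it follows that $h\gtrsim(n/r)^{1/10}\gtrsim u$. Also $k\le G\le Kk^3$.

Let $H_u$ be a $u\times u$ Hadamard matrix and $H=[H_u,\,-H_u]$. The rows of $H$ are orthogonal and sum to zero.

**Target.** We first define a base matrix $\bar M$ with four kinds of indices.

- *Anchor rows* and *ordinary columns* are both indexed by $(g,t,\alpha,\beta)\in[G]\times[u]\times[\ell]\times\{\pm1\}$. We call $g$ the group and $\beta$ the type.
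- *Probe columns* are indexed by $(g,j)\in[G]\times[2u]$.
- *Active rows* are indexed by $i\in[k]$. Each has a label $(t_i,\alpha_i)\in[u]\times[\ell]$, and each label is used $h$ times.

| $\bar M$ | ordinary column of type $\beta'$ | probe column |
|---|---|---|
| anchor row of type $\beta$ | $1$ | $\beta$ |
| active row | $\beta'$ | $0$ |

The target is $M=\bar M\otimes F$. Its rows and columns carry additional indices $a,b\in[s]$. It has rank at most $3s$, and at most $9su^3G\le n/2$ rows and columns.

**Sure observations.** Draw independent uniform signs $\chi_{ig}$. For each of the following base positions, the whole $s\times s$ cell has probability one:

- an anchor row and an ordinary column with the same $(g,t)$;
- anchor row $(g,t,\alpha,\beta)$ and probe column $(g,j)$, whenever $\beta=H_{tj}$;
- active row $i$ and ordinary column $(g,t_i,\alpha_i,\chi_{ig})$, for each $g$.

**Random observations.** A *slot* is a tuple $(i,a,g,b)$, so there are $L$ slots. A slot has one *pinned position*, in row $(i,a)$ and column $((g,t_i,\alpha_i,\chi_{ig}),b)$, where the target is $\chi_{ig}F_{ab}$. It has $u$ *probe positions*, in row $(i,a)$ and columns $((g,j),b)$ with $j\in[u]$, where the target is zero.

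Independently for each slot, draw a uniform subset $S\subset[u]$ of size $u/2$, and give the probe positions in $S$ probability $1/2$. All remaining probabilities are zero.

The target does not depend on these draws, and neither does the sample size. Since $k=4u^3h$ and $h\gtrsim u$,

$$m=s^2G\,(64u^5+8u^4+k)+uL/4\ \asymp\ uL\ \asymp\ s^2(n/s)^{4/3}u^{-4/3}\ \asymp\ N_{\lambda_0}. \tag{5}$$

## B Proofs

### B.1 Technical Lemmas

Let $\Gamma$ have entries $\delta_{ij}\gamma_{ij}$, where the $\gamma_{ij}$ are independent standard Gaussians. Define

$$D(X)=\sum_{i,j}(p_{ij}-\delta_{ij})\big(|X_{ij}-M_{ij}|-|M_{ij}|\big).$$

Note that $D$ is additive over matrices with disjoint supports.

**Lemma 1.** *For a fixed bounded set $\mathcal K$ of matrices and a convex increasing $\Psi:\mathbb R_+\to\mathbb R_+$,*

$$\mathbb E\,\Psi\Big(\sup_{X\in\mathcal K}|D(X)|\Big)\le\mathbb E\,\Psi\Big(6\sup_{X\in\mathcal K}|\langle\Gamma,X\rangle|\Big).$$

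*Proof.* Apply symmetrization and then contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Each costs a factor of two. Replacing signs by Gaussians through Jensen's inequality costs a factor $\sqrt{\pi/2}$. ∎

**Lemma 2** (Bandeira and van Handel, 2016, Theorem 3.1). *If an $n\times n$ matrix $W$ has independent $N(0,\sigma_{ij}^2)$ entries, then*

$$\mathbb E\|W\|\lesssim\max_i\Big(\sum_j\sigma_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\sigma_{ij}^2\Big)^{1/2}+\max_{i,j}\sigma_{ij}\sqrt{\log n}.$$

We use the following standard net argument twice. The unit ball of a $d$-dimensional normed space has a $1/4$-net of size at most $9^d$. The supremum of a bilinear form over two unit balls is at most twice its maximum over such nets.

**Lemma 3.** *Let $W$ have at most $d$ rows and columns, and suppose $\mathbb Ee^{\langle W,V\rangle}\le e^{\|V\|_F^2}$ for all $V$. Then $\|W\|\le10\sqrt d$ with probability at least $1-e^{-d}$. The hypothesis holds if the entries are independent, centered and bounded by one.*

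*Proof.* For vectors $x,y$ in the Euclidean unit ball, $\Pr(x^\top Wy>5\sqrt d)\le e^{-25d/4}$. Take a union bound over $9^{2d}$ pairs of net points. The last claim is Hoeffding's lemma. ∎

**Lemma 4.** *If $\Omega$ lies in disjoint diagonal blocks, then each diagonal block of a solution of (1) solves the problem restricted to that block.*

*Proof.* The nuclear norm is at least the sum of the nuclear norms of the diagonal blocks, with equality for block diagonal matrices. The data term separates over the blocks. ∎

**Lemma 5.** *Let $|I|=k\ge1$, and let $\Pi$ be a projector of rank at most $4\sqrt{kn}$. Let $\mathcal K(I,\Pi)$ consist of all matrices $A_IB^\top$ with*

$$\sum_i\|a_i\|_2^4\le\rho^2,\qquad\sum_j\|b_j\|_2^4\le\rho^2,\qquad\|\Pi^\perp B\|_F^2\le3\rho\sqrt k.$$

*For fixed $\Omega$ with $|\Omega|=q$,*

$$\mathbb E\sup_{X\in\mathcal K(I,\Pi)}|\langle\Gamma,X\rangle|\lesssim\rho\,(qkn)^{1/4},\qquad\sup_{X\in\mathcal K(I,\Pi)}\|P_\Omega X\|_F^2\le\rho^2\sqrt q.$$

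*Proof.* By Cauchy–Schwarz, $\sum_\Omega\|a_i\|_2^2\|b_j\|_2^2\le\sqrt q\,\rho^2$, which is the second claim. In the same way, $x^\top\Gamma y$ has variance at most $\sqrt q\,\|x\|_4^2\|y\|_4^2$.

For $l\ge0$ with $2^{l-1}k<n$, put $k_l=\min\{2^lk,n\}$. Let $W_l$ be the supremum of $x^\top\Gamma y$ over $\|x\|_4,\|y\|_4\le1$, where $x$ is supported on $I$ and $y$ is the sum of a vector in the range of $\Pi$ and a $k_l$-sparse vector. There are $\binom n{k_l}$ pairs of subspaces to consider, each of total dimension at most $k+4\sqrt{kn}+k_l$. Taking nets in the $\ell_4$ norm gives

$$\mathbb EW_l\lesssim q^{1/4}\Big(\sqrt{kn}+k_l\log\frac{en}{k_l}\Big)^{1/2}\lesssim q^{1/4}\Big((kn)^{1/4}+k_l^{1/3}n^{1/6}\Big).$$

Let $W=\sum_l2^{-l/4}W_l$. Since $\sum_l2^{-l/4}k_l^{1/3}\le k^{1/4}\sum_l(2^lk)^{1/12}\lesssim k^{1/4}n^{1/12}$, we obtain $\mathbb EW\lesssim(qkn)^{1/4}$.

Now let $y$ be arbitrary and $z=\Pi^\perp y$. Sort the coordinates of $z$ by decreasing magnitude. Let $z^{(0)}$ keep the first $k$ of them, and for $l\ge1$ let $z^{(l)}$ keep those of rank in $(2^{l-1}k,2^lk]$. The inequality $\|v\|_4^4\le\|v\|_\infty^2\|v\|_2^2$ gives

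$$\|z^{(l)}\|_4\le(2^{l-1}k)^{-1/4}\|z\|_2,\qquad\|\Pi y+z^{(0)}\|_4\le\|y\|_4+k^{-1/4}\|z\|_2.$$

Hence, for $x$ supported on $I$,

$$|x^\top\Gamma y|\le2W\|x\|_4\big(\|y\|_4+k^{-1/4}\|\Pi^\perp y\|_2\big). \tag{6}$$

Apply (6) to $x=A_Ig$ and $y=Bg$, where $g$ is an independent standard Gaussian vector, and average over $g$. We have $\mathbb E_g\,x^\top\Gamma y=\langle\Gamma,A_IB^\top\rangle$. Both $\mathbb E_g\|x\|_4^4$ and $\mathbb E_g\|y\|_4^4$ are at most $3\rho^2$, and $\mathbb E_g\|\Pi^\perp y\|_2^2\le3\rho\sqrt k$. Cauchy–Schwarz now yields $|\langle\Gamma,A_IB^\top\rangle|\lesssim\rho W$. ∎

### B.2 Proof of Proposition 1

The matrix $\tilde Y=M+P_\Omega(Y-M)$ agrees with $Y$ on $\Omega$. For every $w\in\mathbb R^n$,

$$\|\mathrm{diag}(w)\tilde Y\|_*\le\sqrt r\,\|\mathrm{diag}(w)M\|_F+\|w\|_2\|P_\Omega(Y-M)\|_F\le\rho\|w\|_2. \tag{7}$$

By (4), $\sum_jZ_{ij}X_{ij}=\langle B^\top z_i,a_i\rangle=\|a_i\|_2^2$. Since $\tilde Y=X+\lambda Z$ on $\Omega$,

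$$w_i:=\sum_jZ_{ij}\tilde Y_{ij}=\|a_i\|_2^2+\lambda\|z_i\|_2^2.$$

For this choice of $w$, (7) gives $\|w\|_2^2=\langle Z,\mathrm{diag}(w)\tilde Y\rangle\le\rho\|w\|_2$. Thus $\|w\|_2\le\rho$ and $\sum_iw_i\le\rho\sqrt n$. These imply the first and third claims. The second follows by transposition. ∎

### B.3 Proof of Proposition 2

By (3), $\Phi^0=\langle Z^0,Y\rangle-\frac\lambda2\|Z^0\|_F^2$. Let $R=P_\Omega(Y-X)$. Since $Z^0$ is supported on observed positions outside the rows $I$,

$$\frac1{2\lambda}\|R_{I^c}\|_F^2\ge\langle Z^0,R\rangle-\frac\lambda2\|Z^0\|_F^2=\Phi^0-\langle Z^0,X\rangle.$$

For $\lambda=0$ we have $R=0$, and the display holds with left side zero. Moreover,

$$\langle Z^0,X\rangle=\langle Z^0B,A_{I^c}\rangle\le\tfrac12\|Z^0B\|_F^2+\tfrac12\|A_{I^c}\|_F^2.$$

Combining the two displays with (2), we get

$$\Phi(X)-\Phi^0\ge\tfrac12\|A_I\|_F^2+\tfrac12\big(\|B\|_F^2-\|Z^0B\|_F^2\big)+\frac1{2\lambda}\|R_I\|_F^2.$$

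Both claims follow from $\mathrm{Id}-(Z^0)^\top Z^0\succeq\frac34\Pi^\perp$. ∎

### B.4 Proof of Theorem 1

Put $\rho=3\sqrt{rn}$, $k=\min\{n,\lceil\rho^2/\lambda^2\rceil\}$ and $d=\sqrt{kn}$, with $k=n$ when $\lambda=0$. The event $\mathcal E=\{|\Omega|\le2m\}$ fails with probability at most $e^{-m/3}$.

Proposition 1 always applies with $2n$ in place of $\rho$, so every solution has $|X_{ij}|\le2n$. The complement of $\mathcal E$ therefore contributes at most $(2n+1)e^{-m/3}\lesssim m^{-1/2}$ to the expected error.

On $\mathcal E$ we have $\|P_\Omega(Y-M)\|_F\le\sqrt{2rn}$. Hence Proposition 1 applies with our $\rho$, both to $\Omega$ and to its subsets. For a solution $X$, write

$$m\cdot\mathrm{err}(X)=\sum_\Omega|X_{ij}-M_{ij}|+\sum_{i,j}(p_{ij}-\delta_{ij})|M_{ij}|+D(X). \tag{8}$$

On $\mathcal E$, the first term is at most $\sqrt{2m}\,(\lambda\|Z\|_F+\sqrt{2rn})\lesssim\sqrt{\lambda\tau m}+\sqrt{rnm}$. The second term has expected absolute value at most $\sqrt m$. It remains to bound $D(X)$.

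Let $I$ and $J$ index the $k$ rows of largest norm in $A$ and $B$, respectively. By inclusion–exclusion,

$$D(X)=D(A_IB^\top)+D(AB_J^\top)-D(A_IB_J^\top)+D(A_{I^c}B_{J^c}^\top). \tag{9}$$

**Step 1: the first three terms of (9).** For every set $I'$ of $k$ rows, choose a certificate for the problem without these rows, as a function of the observations outside $I'$. Let $\Pi_{I'}$ be the projector of Proposition 2. Put $\mathcal K_{I'}=\mathcal K(I',\Pi_{I'})$ if $\Pi_{I'}$ has rank at most $4d$, and $\mathcal K_{I'}=\{0\}$ otherwise.

We claim that on $\mathcal E$, both $A_IB^\top$ and $A_IB_J^\top$ belong to $\mathcal K_I$. The rank condition is trivial if $k=n$. Otherwise, Proposition 1 gives

$$\operatorname{rank}\Pi_I\le4\|Z^0\|_F^2\le4\rho\sqrt n/\lambda\le4d.$$

Next, take a solution of the reduced problem and replace its rows in $I$ by those of $\tilde Y$. By (7), the result has objective value at most $\Phi^0+\rho\sqrt k$. So does the minimizer $X$, and Proposition 2 gives $\|\Pi_I^\perp B\|_F^2\le3\rho\sqrt k$. Finally, $\|B_J\|_F^2\le\rho\sqrt k$ by Cauchy–Schwarz. This proves the claim.

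Now fix $I'$ and condition on the observations outside it. The class $\mathcal K_{I'}$ is then fixed, and on this class $D$ involves only the observations inside $I'$. Let $\vartheta=\sqrt d/(\rho m^{1/4})$. Recall that a $\kappa$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^f\le e^{\mathbb Ef+\kappa^2/2}$. Together with Lemmas 1 and 5, this gives

$$\mathbb E\exp\Big(\vartheta\sup_{\mathcal K_{I'}}|D|\Big)\le\mathbb E\exp\Big(Cd\big[(|\Omega|/m)^{1/4}+(|\Omega|/m)^{1/2}\big]\Big)\le\mathbb Ee^{2Cd(1+|\Omega|/m)}\le e^{C'd}.$$

The last step uses $\mathbb Ee^{x|\Omega|}\le e^{m(e^x-1)}$ and $d\le n\le m$. There are $\binom nk\le e^{2d}$ sets $I'$, so by Jensen's inequality

$$\mathbb E\max_{I'}\sup_{\mathcal K_{I'}}|D|\le(2+C')d/\vartheta\lesssim\rho\,(mkn)^{1/4}.$$

This bounds the first and third terms of (9). The transposed argument bounds the second.

**Step 2: the last term of (9).** This term vanishes if $k=n$, so let $k<n$. On $\mathcal E$, rows outside $I$ have $\|a_i\|_2^2\le\rho/\sqrt k\le\lambda$, and likewise for $B$. Hence $A_{I^c}B_{J^c}^\top$ lies in the fixed class

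$$\mathcal L=\big\{AB^\top:\ \|a_i\|_2^2,\|b_j\|_2^2\le\lambda,\ \ \|A\|_F^2,\|B\|_F^2\le3\tau\big\}.$$

Let $d_0=\lambda m/\tau$. Let $w_i$ be $d_0$ plus the number of observations in row $i$, and define $w'_j$ in the same way for columns. Put $\tilde\Gamma_{ij}=\Gamma_{ij}/\sqrt{w_iw'_j}$. On $\mathcal L$,

$$|\langle\Gamma,AB^\top\rangle|\le\|\tilde\Gamma\|\Big(\sum_iw_i\|a_i\|_2^2\Big)^{1/2}\Big(\sum_jw'_j\|b_j\|_2^2\Big)^{1/2}\le\|\tilde\Gamma\|\,(\lambda|\Omega|+3\lambda m).$$

Given $\Omega$, the variances in any row or column of $\tilde\Gamma$ sum to at most $1/d_0$, and each standard deviation is at most $1/d_0$. Lemmas 1 and 2 therefore give

$$\mathbb E\sup_{\mathcal L}|D|\lesssim\lambda m\big(d_0^{-1/2}+d_0^{-1}\sqrt{\log n}\big)=\sqrt{\lambda\tau m}+\tau\sqrt{\log n}.$$

**Step 3: collecting terms.** We must bound (8) by a multiple of $E_1+E_2$, where $E_1=\sqrt{\lambda\tau m}$ and $E_2=N_\lambda^{3/4}m^{1/4}$.

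- Since $k\le1+\min\{n,\rho^2/\lambda^2\}$ and $n\le m$, we have $\rho(mkn)^{1/4}\lesssim E_2+\sqrt{rnm}$.
- If $\lambda\ge\sqrt r$, then $\sqrt{rnm}\le E_1$. Otherwise $\sqrt{rnm}\le E_2$, because $m\le n^2$.
- The term $\tau\sqrt{\log n}$ occurs only if $k<n$, which forces $\lambda>\sqrt r$. Then $E_1E_2=\tau^{3/2}r^{1/4}m^{3/4}\ge\tau^{9/4}$, so $E_1+E_2\ge\tau^{9/8}\gtrsim\tau\sqrt{\log n}$.

Dividing by $m$ completes the proof. ∎

### B.5 Proof of Theorem 2

Part 2 follows from Appendix A.1 and Lemma 4. For part 1, consider the instance of Appendix A.2. By Lemma 4 we may ignore the unused rows and columns. Let $I$ be the set of active rows, and let $\lambda\le\ell\sqrt s$. This range includes all $\lambda\le\lambda_0$. In Steps 1–3 the constants do not depend on $K$, and the random events do not depend on $\lambda$.

**Step 1: the problem without the active rows.** We first solve it for the base matrix, with penalty $\bar\lambda=\lambda/\sqrt s\le\ell$. For $\theta\in[0,1]$, put $\xi=1/(1+\theta)$ and $\eta=1/(1+2\theta)$.

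Let $f_{gt}$ be the indicator vector of the anchor rows $(g,t,\cdot,\cdot)$. Let $v_{gt}$ equal $\xi$ on the ordinary columns $(g,t,\cdot,\cdot)$, equal $\eta H_{tj}$ on the probe columns $(g,j)$, and vanish elsewhere. Each family is orthogonal, with common norms

$$\|f\|_2=\sqrt{2\ell},\qquad\|v\|_2=\sqrt{2\ell\xi^2+2u\eta^2}.$$

Let $\omega=\|f\|_2\|v\|_2\ge2\ell\xi$. The product $\theta\omega$ is continuous in $\theta$, vanishes at $\theta=0$, and is at least $\ell$ at $\theta=1$. Choose $\theta$ with $\theta\omega=\bar\lambda$, and define

$$\bar X=\sum_{g,t}f_{gt}v_{gt}^\top,\qquad\bar Z=\bar X/\omega+Z'.$$

Here $Z'$ equals $\eta\beta/\omega$ at an anchor row of type $\beta$ and a probe column of the same group, and is zero elsewhere.

We check (3). At such a probe entry, $\bar Z$ equals $\eta(H_{tj}+\beta)/\omega$, which vanishes unless the entry is observed. The identities $1-\xi=\theta\xi$ and $1-\eta=2\theta\eta$ show that the residual is $\bar\lambda\bar Z$. The columns of $Z'$ are orthogonal to all $f_{gt}$, and its rows are orthogonal to all $v_{gt}$. It is block diagonal with rank-one blocks, so

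$$\|Z'\|=2\eta u\sqrt\ell/\omega\le u/\sqrt\ell=1/2.$$

Thus $\bar Z$ certifies $\bar X$. It follows that $\bar Z\otimes F/\sqrt s$ certifies $X^0=\bar X\otimes F$ at penalty $\lambda$. The projector $\Pi$ of Proposition 2 has range spanned by the vectors $v_{gt}\otimes e_b$.

**Step 2: the active rows can be fitted cheaply.** For a slot $(i,a,g,b)$, let $\zeta_j=-1$ for $j\in S$ and $\zeta_j=1$ for $j\in[u]\setminus S$. Define $w,q\in\mathbb R^u$ by

$$w_j=\xi^{-1}\chi_{ig}F_{ab}H_{t_ij}(1+\zeta_j),\qquad q=H_uw/u.$$

The vector $\sum_tq_t\,v_{gt}\otimes e_b$ equals $\xi q_{t_i}=\chi_{ig}F_{ab}$ at the pinned position. At probe position $j$ it equals $\eta w_j$, which is zero for $j\in S$. So it fits every observation of the slot exactly.

For a fixed group $g$, collect the vectors $w$ into a $ks\times us$ matrix $W_g$, with rows $(i,a)$ and columns $(j,b)$. Then $\xi W_g$ is the sum of two matrices, according to the two terms of $1+\zeta_j$. The first has orthogonal columns and norm $\sqrt{ks}$.

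Given $\chi$, the second satisfies the hypothesis of Lemma 3. Indeed, $\zeta$ can be generated by pairing $[u]$ at random and giving each pair opposite random signs, which shows $\mathbb Ee^{\langle\zeta,x\rangle}\le e^{\|x\|_2^2}$. Different slots are independent. So with probability at least $1-Ge^{-k}$, we have $\|W_g\|\le22\sqrt{ks}$ for all $g$.

Let $V_g$ have the orthonormal columns $v_{gt}\otimes e_b/\|v\|_2$. On the columns of group $g$, the active rows just constructed form a matrix $Q_gV_g^\top$ with

$$\|Q_g\|=\|v\|_2\|W_g\|/\sqrt u\le\kappa:=22\|v\|_2\sqrt{ks/u}.$$

The block of $X^0$ for group $g$ is $\omega'U_gV_g^\top$, where $\omega'=\omega\sqrt s$ and $U_g$ has orthonormal columns. The matrix

$$O_g=\Big[\,Q_g^\top/\kappa,\ \ (\mathrm{Id}-Q_g^\top Q_g/\kappa^2)^{1/2}\,\Big]$$

has orthonormal rows. Give the anchor rows of group $g$ the factor $\sqrt{\omega'}\,U_gO_g$, and give its columns the factor $\sqrt{\omega'}\,V_gO_g$. Give the active rows the factor $(\kappa/\sqrt{\omega'})[\mathrm{Id}_{ks},0]$.

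The product of these factors agrees with $X^0$ within each group, hence on all observed anchor entries. It also fits the active observations exactly. By (2), and because $\|v\|_2\lesssim\|f\|_2$,

$$\min\Phi\le\Phi^0+\frac{ks\kappa^2}{2\omega'}\le\Phi^0+\Delta,\qquad\Delta:=Ck^2s^{3/2}/u.$$

Proposition 2 now shows that every solution $X$ satisfies

$$\|X_I\Pi^\perp\|_*\le\|A_I\|_F\|\Pi^\perp B\|_F\le2\Delta,\qquad\|(P_\Omega(M-X))_I\|_F^2\le2\lambda\Delta. \tag{10}$$

**Step 3: a test matrix.** Call a slot *good* if at most $u/4$ of its probe positions are observed. Slots are good independently of one another and of $\chi$, with a common probability of at least $1/2$. By Hoeffding's inequality, at least $L/3$ slots are good, except with probability $e^{-L/18}$.

For each good slot, let $T_1$ equal $\chi_{ig}F_{ab}$ at its pinned position, and let $T_2$ equal $\chi_{ig}F_{ab}H_{t_ij}/u$ at its probe positions. All other entries are zero. Put $T=T_1-(\xi/\eta)T_2$, and note that $\xi/\eta\le3/2$. Orthogonality of the rows of $H_u$ gives $T(v_{gt}\otimes e_b)=0$ for all $g,t,b$. Thus $T\Pi=0$.

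We now bound $\|T\|$. Rows with different labels occupy disjoint columns of $T_1$, so $T_1$ splits into $u\ell\le k$ blocks of size $hs\times2Gs$. Given $\chi$, the mean of a block is the Kronecker product of $F$ with a matrix of Frobenius norm at most $\sqrt{hG}$. Its norm is therefore at most $\sqrt{hGs}$. By Lemma 3, the centered block has norm at most $10\sqrt{2Gs}$, except with probability $e^{-G}$.

Let $E$ be the $ks\times Gs$ matrix with entry $\chi_{ig}F_{ab}$ for each good slot and zero otherwise. Then $uT_2T_2^\top$ is the block diagonal part of $EE^\top$, with blocks given by the value of $t_i$. Hence $\|T_2\|\le\|E\|$. Apply Lemma 3 to $\chi$, and to $E$ minus its mean given $\chi$. This yields $\|E\|\le20\sqrt{Gs}$, except with probability $2e^{-G}$. Altogether, $\|T\|\lesssim\sqrt{hGs}$.

**Step 4: the solution is wrong on the probe positions.** Substituting the parameters gives

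$$\frac{\Delta\|T\|}{L}\lesssim\frac{u^2h^{3/2}}{\sqrt G}=\frac1{\sqrt K},\qquad\frac{\lambda\Delta}{L}\lesssim\frac{uk}{G}\lesssim\frac1K.$$

Fix $K$ so that $2\Delta\|T\|\le L/50$ and $2\lambda\Delta\le L/2500$. The events above fail with total probability at most $Ge^{-k}+(k+2)e^{-G}+e^{-L/18}$. Since $k\le G\le Kk^3$, this is at most $1/2$ once $n/r$ is large enough.

Suppose they all hold. By (10) and Cauchy–Schwarz,

$$\langle T_1,X\rangle\ge L/3-L/50,\qquad\langle T,X\rangle=\langle T,X_I\Pi^\perp\rangle\le L/50.$$

Therefore $\langle T_2,X\rangle\ge L/6$. So the absolute values of $X$ on the probe positions of good slots sum to at least $uL/6$. By (10), the observed ones contribute at most $\sqrt{uL}\cdot\sqrt L/50\le uL/50$. Let $\mathcal U$ be the set of unobserved probe positions of good slots. We have shown that, with probability at least $1/2$,

$$\sum_{e\in\mathcal U}|X_e|\ge uL/7\quad\text{for every }\lambda\le\lambda_0\text{ and every solution }X. \tag{11}$$

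**Step 5: averaging over the instance.** Statement (11) depends only on $\Omega$. Condition on $\Omega$ and on the randomness of the rule, which fixes its output $X$. In each slot, $S$ is then uniform among the sets of size $u/2$ that contain the observed probe positions.

If a good slot has $o\le u/4$ observed probe positions, each unobserved one lies in $S$ with probability $(u/2-o)/(u-o)\ge1/3$. Hence $p_e$ has conditional mean at least $1/6$ for every $e\in\mathcal U$. The target vanishes on $\mathcal U$, so on the event (11) the conditional mean of $\sum_ep_e|X_e-M_e|$ is at least $uL/42$.

By (5), the expected error averaged over the draw of the instance is at least $c$. Some fixed instance attains this average, which proves part 1.

For part 3, place the instances of Appendices A.1 and A.2, both with $\lambda_0=\Lambda$, in disjoint diagonal blocks. The rank is at most $4s\le r$, and each block has sample size of order $r^{4/5}n^{6/5}$. Use Lemma 4 and condition as above. On the event (11), a choice $\lambda\le\Lambda$ incurs conditional expected error at least $c$ from the second block. A choice $\lambda>\Lambda$ incurs error at least $c$ from the first. Averaging again gives a fixed instance. ∎

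### B.6 Proof of Theorem 3

The upper bound is the standard argument for the nuclear norm ball, as in Shamir and Shalev-Shwartz (2014). By Lemma 3, $\|P_\Omega(Y-M)\|\le\lambda/2$ with probability at least $1-e^{-n}$. On this event, $\Phi(X)\le\Phi(M)$ and $\|M\|_*\le\tau$ give

$$\tfrac12\|P_\Omega(X-M)\|_F^2+\lambda\|X\|_*\le\lambda\tau+\tfrac\lambda2(\|X\|_*+\tau).$$

So $\|X\|_*\le3\tau$ and $\|P_\Omega(X-M)\|_F^2\le3\lambda\tau$. By Lemmas 1 and 2, the supremum of $|D|$ over the ball of radius $3\tau$ has expectation $O(\tau\sqrt n)$. Off the event, Proposition 1 still gives $|X_{ij}|\le2n$. Inserting these bounds into (8) proves the first claim.

For the converse, we use the two-block example of Salakhutdinov and Srebro (2010), with a thin block as in Hazan et al. (2012). Let $n'=\lfloor n/2\rfloor$, $k=\lfloor\sqrt{rn}\rfloor$ and $\lambda_0=\sqrt{n'}/2$. The first block is the instance of Appendix A.1, without noise. The second is a fully observed $k\times n'$ block, on which $M=0$ and $Y$ consists of independent uniform signs. Both blocks have sample size of order $r^{1/2}n^{3/2}$, and Lemma 4 applies.

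If $\lambda\ge\lambda_0$, the first block has error one. If $\lambda<\lambda_0$, then by (3) the residual on the second block has spectral norm at most $\lambda_0$, hence Frobenius norm at most $\sqrt k\,\lambda_0$. Its absolute entries sum to at most $kn'/2$. So $\sum|X_{ij}|\ge kn'/2$ on that block, where the target is zero. ∎

## References

- A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.
- E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 2009.
- E. J. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 2006.
- Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM Journal on Optimization*, 2020.
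- M. Fazel, H. Hindi and S. Boyd. A rank minimization heuristic with application to minimum order system approximation. *American Control Conference*, 2001.
- J. Feng, H. Xu and S. Yan. Online robust PCA via stochastic optimization. *NIPS*, 2013.
- R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. *NIPS*, 2011.
- E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- O. Klopp. Noisy low-rank matrix completion with general sampling distribution. *Bernoulli*, 2014.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- R. Mazumder, T. Hastie and R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. *JMLR*, 2010.
- S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*, 2012.
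- R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. *NIPS*, 2010.
- O. Shamir and S. Shalev-Shwartz. Matrix completion with the trace norm: learning, bounding, and transducing. *JMLR*, 2014. Preliminary version in *COLT*, 2011.
- J. Shen, P. Li and H. Xu. Efficient online minimization for low-rank subspace clustering. arXiv:1503.08356, 2015.
- N. Srebro, J. Rennie and T. Jaakkola. Maximum-margin matrix factorization. *NIPS*, 2004.
- N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
- H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
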